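# How warm a start (exactly)? Stability and initialization in robust phase retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prox-linear method of Duchi and Ruan solves robust phase retrieval for any stable measurement matrix, once it starts close enough to the signal. We ask how close is close enough when the stability constant $\lambda$ is all that is known about a real matrix. The prox-linear method converges from every relative distance below $2\lambda/\sqrt{1+3\lambda^2}$, and this radius is exact for $\lambda\le 1/2$. For general algorithms we identify a critical radius $R(\lambda)$, the value of an extremal problem over distributions on an interval. Below it, a polynomial-time procedure recovers the signal for every matrix, even with outliers. Above it, instances with $O(n)$ measurements in dimension $n$ defeat all polynomial tests of degree $o(n)$. The prox-linear radius is always strictly smaller than $R(\lambda)$, but their ratio tends to one as $\lambda\to0$.

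## 1 Introduction

Given vectors $a_1,\dots,a_m\in\mathbb R^n$, the rows of a matrix $A$, and numbers $b_1,\dots,b_m$, robust phase retrieval asks for the signal $x_\star\ne0$, up to sign, that satisfies
$$b_i=\langle a_i,x_\star\rangle^2\quad\text{for most } i. \tag{1}$$
Write $\hat{\mathbb E}$ for the average over $i$. Duchi and Ruan [1] solve (1) by applying the prox-linear method to
$$f(x)=\hat{\mathbb E}\,|\langle a,x\rangle^2-b|.$$
Their convergence theorem is deterministic. It needs a stable matrix, a bound on its operator norm, and a good initializer. They verify the first two under weak assumptions, but the third comes from a spectral method that needs much more specific information about the rows. They also suggest that greater stability should make recovery easier. We ask for the exchange rate:

> *If stability is all we know about $A$, how accurate an initializer does an efficient algorithm need?*

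We normalize so that $\hat{\mathbb E}\,aa^T=I$. This change of variables measures distances in the norm $\|Ax\|/\sqrt m$, and it cannot decrease the ratio of the stability constant to the squared operator norm. Two main parameters remain: the stability $\lambda$ and the relative error $r$ of the initializer. The prox-linear iteration becomes
$$x_{k+1}=\operatorname*{argmin}_y\big\{f_{x_k}(y)+\|y-x_k\|^2\big\},\qquad f_x(y)=\hat{\mathbb E}\,\big|\langle a,x\rangle^2+2\langle a,x\rangle\langle a,y-x\rangle-b\big|. \tag{2}$$

### 1.1 Related work and approaches to initialization

The stability condition is due to Eldar and Mendelson [2]. Peng, Han and Huang [3] show that $\lambda\le2/\pi$ for $n\ge2$, and that Gaussian matrices approach this value. In our normalization, Theorem 1 of [1] guarantees convergence for $r<\lambda/2$. Later analyses of sharp, weakly convex problems [4, 5, 6] also give radii proportional to $\lambda$. These are sufficient conditions for particular methods, and they leave open whether another method could start much farther away. The deterministic global guarantees of Yonel and Yazici [7] and McRae [8] use different hypotheses, such as fourth-order information about the rows. We know of no earlier computational lower bound on the initializer in terms of stability.

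We borrow several ideas. The lifted $\ell_1$ objective is that of Candès and Li [9]. Enlarging a subspace until it captures the signal is a known strategy for Gaussian multi-index models [10, 11], although our matrices are arbitrary. The calibrated variables of Section 3 are the symmetric densities of coding theory [12], and improving a predictor whenever it is miscalibrated is the principle of multicalibration [13]. Our hard instances add side information to the problem of finding a Boolean vector in a random subspace [14, 15, 16]. We analyze them by the usual low-degree calculation [15, 17].

### 1.2 Contributions and outline

The answer involves two radii. One is
$$\rho(\lambda)=\frac{2\lambda}{\sqrt{1+3\lambda^2}},$$
and the other is the critical radius $R(\lambda)>\rho(\lambda)$, defined in (5). With a sufficiently small constant level of outliers, the picture is as follows.

| Initial error | Outcome | Section |
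|---|---|---|
| $r<\rho(\lambda)$ | The prox-linear method converges quadratically. | 2 |
| $\rho(\lambda)\le r<R(\lambda)$ | It can stall (if $\lambda\le\frac12$), but a polynomial-time method succeeds. | 2, 3 |
| $r>R(\lambda')$ for some $\lambda'>\lambda$ | Low-degree polynomials fail. | 4 |

We also describe both ends of the curve. As $\lambda\to0$ we have $R(\lambda)\sim\rho(\lambda)\sim2\lambda$, so the prox-linear method reaches the low-degree barrier to first order. The curve rises to $1$ at $\lambda_\star\approx0.477$, and beyond that point no initializer is needed. Proofs for Sections 3 and 4 are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the $L^2$ norm of a random variable. The operator, Frobenius and nuclear norms are $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$. We set $X_\star=\{\pm x_\star\}$. The letters $g,g',g_j$ denote standard Gaussians, with density $\phi$ and distribution function $\Phi$.

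## 2 The prox-linear method and its basin of attraction

We work under three deterministic conditions, with $\lambda\in(0,1)$ and $r\in(0,1]$.

**Condition 1 (stability).** $\hat{\mathbb E}\,aa^T=I$, and $\hat{\mathbb E}\,|\langle a,u\rangle\langle a,v\rangle|\ge\lambda\|u\|\|v\|$ for all $u,v$.

**Condition 2 (outliers).** Equality (1) holds outside a set $\mathcal I^{\rm out}$ with $\|\frac1m\sum_{i\in\mathcal I^{\rm out}}a_ia_i^T\|_{\rm op}\le p$.

**Condition 3 (initializer).** We are given $x_0$ with $\operatorname{dist}(x_0,X_\star)\le r\|x_\star\|$.

The outlying values are arbitrary. In the corruption models of [1], Condition 2 holds with high probability for $p=p_{\rm fail}+O(\sqrt{n/m})$. The case $r=1$ allows $x_0=0$, which carries no information.

Let $F(X)=\hat{\mathbb E}|a^TXa-b|$, so that $f(x)=F(xx^T)$. For symmetric $X$ and $\Delta=X-x_\star x_\star^T$,
$$F(X)-F(x_\star x_\star^T)\ge\hat{\mathbb E}|a^T\Delta a|-2p\|\Delta\|_*. \tag{3}$$
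Indeed, an inlier contributes $|a^T\Delta a|$ to the left side, and an outlier contributes at least $-|a^T\Delta a|$. The spectral decomposition of $\Delta$ bounds the outliers' share of $\hat{\mathbb E}|a^T\Delta a|$ by $p\|\Delta\|_*$. We also use the identity $\|yy^T-xx^T\|_*=\|y-x\|\|y+x\|$.

### 2.1 The exact radius of convergence

**Theorem 1.** *Let Conditions 1 and 2 hold with $p<\lambda/2$. For the iterates (2), set*
$$e_k=\frac{\operatorname{dist}(x_k,X_\star)}{(1-2p/\lambda)\,\rho(\lambda)\,\|x_\star\|}.$$
*If $e_0<1$, then $e_{k+1}+e_{k+1}^2\le2e_k^2$ for every $k$. In particular, $e_{k+1}\le\min\{e_k^{4/3},2e_k^2\}$.*

Three noiseless measurements in the plane show that the radius cannot be enlarged.

**Example 1 (a fixed point at distance $\rho$).** Let $\lambda\le1/2$ and $\rho=\rho(\lambda)$. Take a unit vector $u\in\mathbb R^2$ and a vector $w\perp u$ of norm $\sqrt{1-\rho^2}$. Set $x_\star=w+\rho u$ and $v=(x_\star+w)/\|x_\star+w\|$. Then $\langle u,v\rangle=\rho/\sqrt{4-3\rho^2}=\lambda$.

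Choose $a_1\perp u$, $a_2\perp v$ and $a_3\perp u-v$ with
$$\|a_1\|^2=\|a_2\|^2=\frac3{1+\lambda},\qquad\|a_3\|^2=\frac{6\lambda}{1+\lambda}.$$
Testing on $u\pm v$ shows that $\hat{\mathbb E}\,aa^T=I$. In each argument, $\hat{\mathbb E}|\langle a,y\rangle\langle a,z\rangle|$ is linear on the sectors cut out by the lines through $u$, $v$ and $u-v$. Its minimum over unit vectors is therefore attained on those lines. There it is at least $|\langle y,z\rangle|\ge\min\{\lambda,\sqrt{(1-\lambda)/2}\}=\lambda$, so Condition 1 holds.

At $w$, the first two residuals $\langle a_i,w\rangle^2-b_i$ vanish and the third is negative. The subgradient signs $s=(\lambda,-1,-1)$ give
$$\hat{\mathbb E}[s\,aa^T]w=-w+\tfrac{1+\lambda}3a_1a_1^Tw=0.$$
Thus $w$ is a fixed point of the prox-linear method, whatever the stepsize. ◇

### 2.2 Proof of Theorem 1

Scale so that $\|x_\star\|=1$, and choose its sign so that $d_k=\|x_k-x_\star\|$ equals $\operatorname{dist}(x_k,X_\star)$. Put $\theta=1-2p/\lambda$, $y=x_{k+1}$, $d=\|y-x_\star\|$ and $f_0=\hat{\mathbb E}|\langle a,y\rangle^2-\langle a,x_\star\rangle^2|$.

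As in [1], strong convexity of (2) and the bound $|f(z)-f_x(z)|\le\|z-x\|^2$ give $f(y)-f(x_\star)+d^2\le2d_k^2$. Stability gives $f_0\ge\lambda d\|y+x_\star\|$, so (3) yields $f(y)-f(x_\star)\ge\theta f_0$. Hence
$$\theta f_0+d^2\le2d_k^2. \tag{4}$$
If $e_k<1$, this implies $f_0+d^2<2\rho^2$.

We claim that $f_0\ge\rho d$. If $f_0>\rho^2$, then $d<\rho$ and the claim follows. Otherwise $2f_0+d^2\le3\rho^2$. Isotropy gives $f_0\ge1-\|y\|^2$, so
$$\|y+x_\star\|^2=2+2\|y\|^2-d^2\ge4-2f_0-d^2\ge4-3\rho^2=\rho^2/\lambda^2,$$
and stability gives the claim.

Substituting into (4) and dividing by $\theta^2\rho^2$ proves the recursion. The last assertion uses $e+e^2\ge2e^{3/2}$, which also shows that $e_{k+1}<1$. ∎

## 3 Phase retrieval below the critical radius

Example 1 traps one algorithm. To see what could trap every algorithm, consider an estimate $w$ and the ratios $T=\langle a,w\rangle/\langle a,x_\star\rangle$. We observe $|T|$ but not its sign. If $w$ cannot be improved, we expect two things. First, $|T|$ should be an accurate measure of our confidence in that sign. Second, the unexplained share $1-T^2$ of each intensity should be attributable to many directions at once, a typical one of which looks Gaussian. The following definition records these two properties.

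### 3.1 The critical radius

Call a random variable $T\in[-1,1]$ *calibrated* if $\mathbb E[T\mid|T|]=T^2$. Equivalently, given $|T|=c>0$, it is positive with probability $(1+c)/2$. For such $T$, define
$$\beta(T)^2=\mathbb E(1-T)^2=\mathbb E(1-T)=\mathbb E(1-T^2).$$
With $T,g_1,g_2$ independent, let
$$\mathcal L(T)=\operatorname{span}\big\{1,\ T,\ \sqrt{1-T^2}\,g_1,\ \sqrt{1-T^2}\,g_2\big\}.$$
Let $\operatorname{stab}(T)$ be the largest $\kappa$ such that $\mathbb E|UV|\ge\kappa\|U\|\|V\|$ for all $U,V\in\mathcal L(T)$. The *critical radius* is
$$R(\lambda)=\inf\big\{\beta(T):\ T\text{ calibrated},\ \beta(T)>0,\ \operatorname{stab}(T)\ge\lambda\big\}, \tag{5}$$
where $\inf\emptyset=\infty$. It is nondecreasing in $\lambda$ and involves neither $m$ nor $n$. Its right endpoint is
$$\lambda_\star=\min_{t\ge0}\frac{\mathbb E|t^2-g^2|}{1+t^2}=0.4769\ldots$$

**Proposition 1.** *The critical radius has the following properties.*

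1. *$R(\lambda)>\rho(\lambda)$ for every $\lambda\in(0,1)$.*
2. *$R(\lambda)/\rho(\lambda)\to1$ as $\lambda\to0$.*
3. *$R(\lambda)<1$ for $\lambda<\lambda_\star$, and $R(\lambda)\to1$ as $\lambda\uparrow\lambda_\star$. For $\lambda>\lambda_\star$, $R(\lambda)=\infty$.*

The proof is in Appendix A.1.

### 3.2 Improving an initializer

The next proposition is the main step. It says that below the critical radius, no estimate can have both properties, even approximately.

**Proposition 2.** *Let $0<r_0\le r<R(\lambda)$. The following holds for every sufficiently small $\epsilon>0$, where the threshold depends only on $(\lambda,r_0,r)$. Let $A$ satisfy Condition 1, and suppose*
$$\tfrac12\le\|x\|\le1,\qquad\|w\|\le1,\qquad r_0\|x\|\le\|x-w\|\le r\|x\|+\epsilon.$$
*Write $Z=\langle a,x\rangle$ and $G=\langle a,w\rangle$, and read $0/0$ as $0$. Then at least one of these statements is false.*

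*(a) For all integers $0\le j\le1/\epsilon$, we have $\big|\hat{\mathbb E}\big[\big(\tfrac{G^2}{Z^2+G^2}\big)^jG(Z-G)\big]\big|\le\epsilon$.*

*(b) Some $X\succeq0$ has $\|X-ww^T\|_F\le\epsilon$ and $\hat{\mathbb E}|a^TXa-Z^2|\le\epsilon$.*

The proof is in Appendix A.2. The failure of either statement exposes a computable direction correlated with $x-w$. Our algorithm collects these directions.

**Algorithm 1.** The inputs are $A$, $b$, $x_0$ and a tolerance $\epsilon$.

1. Compute $\widehat X\in\operatorname{argmin}_{X\succeq0}F(X)$. Rescale $b$ and $\widehat X$ so that $\operatorname{tr}\widehat X=1/2$. Set $\mathcal V_0=\operatorname{span}\{x_0\}$ and
$$\mathcal K=\{X\succeq0:\ \operatorname{tr}X\le1,\ F(X)\le F(\widehat X)+3\epsilon/7\}.$$
2. For $k=0,\dots,K-1$, where $K=\lceil64/\epsilon^4\rceil$, take a minimal $(\epsilon^2/8)$-net of the unit ball of $\mathcal V_k$. Form $\mathcal V_{k+1}$ by adjoining to $\mathcal V_k$, for every $w$ in the net:
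   - the vectors $z_j=\hat{\mathbb E}\big[\big(\tfrac{G^2}{|b|+G^2}\big)^jG\,a\big]$ for $0\le j\le1/\epsilon$, where $G=\langle a,w\rangle$;
   - the eigenvectors of $D=\Pi_{\mathcal K}(ww^T)-ww^T$ whose eigenvalues exceed $\epsilon^2/4$ in magnitude, where $\Pi_{\mathcal K}$ is Frobenius projection.
3. Return a minimal $(\epsilon^2/8)$-net of the unit ball of $\mathcal V_K$, with the scaling undone.

### 3.3 Summary and success guarantees

**Theorem 2.** *Let $r<R(\lambda)$. There are constants $\epsilon>0$ and $N<\infty$, depending only on $(\lambda,r)$, with the following property. Whenever Conditions 1–3 hold with $p\le\epsilon/7$, Algorithm 1 solves at most $N$ semidefinite programs and eigenvalue problems, and returns at most $N$ points. Run $O(\log\log(1/\eta))$ prox-linear steps from each point and keep the result $\widehat x$ with the smallest value of $f$. Then $\operatorname{dist}(\widehat x,X_\star)\le\eta\|x_\star\|$.*

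The proof is in Appendix A.3. The theorem assumes nothing random, and it holds for every $m$ and $n$. For $\lambda>\lambda_\star$ it applies with $x_0=0$.

We count convex subproblems and eigendecompositions as solved exactly. The constant $\epsilon$ comes from a compactness argument and $N$ is very large, so the algorithm locates the boundary without being a practical method.

## 4 Phase retrieval above the critical radius

We now turn the variables $T$ in (5) into measurement matrices on which the initializer gives no usable information.

### 4.1 Hard instances

Let $T$ be calibrated, with $C=|T|$ bounded away from $1$ and $\beta=\beta(T)<1$. Put $\alpha=\sqrt{1-\beta^2}$. Take $b_i=1$, $x_0=(\alpha,0)$, and rows of the form
$$a=\Big(\frac C\alpha,\ \frac{\sqrt{1-C^2}}\beta\,h\Big)\in\mathbb R\times\mathbb R^{n-1}.$$

Under the null law $\mathbb Q$, the rows are independent and $h\sim\mathsf N(0,I)$ is independent of $C$.

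Under the planted law $\mathbb P$, we first draw a uniform unit vector $v\in\mathbb R^{n-1}$. Independently for each row, with a small probability $q$ the row is an outlier and is drawn as under $\mathbb Q$. Otherwise we draw a sign $s$ with $\mathbb E[s\mid C]=C$ and replace the component of $h$ along $v$ by
$$Y=\frac{s-C}{\sqrt{1-C^2}}.$$

The unit vector $x_\star=(\alpha,\beta v)$ then satisfies $\langle a,x_\star\rangle=s$ on every inlier, and $\|x_0-x_\star\|=\beta$. Calibration gives $Y$ conditional mean $0$ and variance $1$, which hides $v$.

### 4.2 Summary and lower bound

**Theorem 3.** *Suppose that $R(\lambda')<r\le1$ for some $\lambda'>\lambda$, and let $p>0$. There are $T$, $q>0$ and $c_0>2$ such that the following hold as $n\to\infty$ with $m\ge c_0n$.*

1. *Under $\mathbb P$, with probability tending to one, the normalized instance satisfies Conditions 1–3 with parameters $(\lambda,p,r)$, and $x_\star$ satisfies at least $m/2$ of the equalities.*
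2. *Under $\mathbb Q$, almost surely no vector satisfies more than $n$ of the equalities.*
3. *If $m^2D=o(n^3)$, then uniformly over polynomials $\psi$ of degree at most $D$ in the entries of $A$,*
$$|\mathbb E_{\mathbb P}\psi-\mathbb E_{\mathbb Q}\psi|\le o(1)\sqrt{\operatorname{Var}_{\mathbb Q}\psi}.$$

The proof is in Appendix B. By the first two parts, any solver for (1) under Conditions 1–3 distinguishes $\mathbb P$ from $\mathbb Q$. By the third, no polynomial of degree $o(n)$ separates them when $m=O(n)$. Theorems 2 and 3 together cover every pair $(\lambda,r)$ off the graph of $R$, with any jumps of that graph filled in.

Theorem 3 is unconditional as a statement about polynomials. As a statement about all efficient algorithms it is evidence of the usual kind [17], not a proof. The outliers matter for this interpretation, because lattice reduction solves related noiseless problems that are hard for polynomials [18].

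## A Proofs below the critical radius

We need one sharp Gaussian inequality, which we prove in Appendix C.

**Lemma 1.** *If $U,V$ are affine functions of a standard Gaussian vector, then $\mathbb E|UV|\ge\lambda_\star\|U\|\|V\|$.*

### A.1 Proof of Proposition 1

Calibration is equivalent to
$$\mathbb E[\varphi(|T|)\,T(1-T)]=0\quad\text{for every continuous }\varphi. \tag{6}$$
Suppose calibrated variables $T_k$ converge in law to $T$, with $\operatorname{stab}(T_k)\ge\lambda_k\to\lambda$. Then $T$ is calibrated and $\beta(T_k)\to\beta(T)$. Passing to the limit with the coefficients of $U,V$ fixed shows that $\operatorname{stab}(T)\ge\lambda$. We call this the *closure property*.

**Part 1.** Let $T$ be feasible in (5), with $\beta=\beta(T)<1$. Test stability on $U=1-T$ and $V=T+c$, with $c\uparrow1$. Calibration gives $\mathbb P(T=-1)=0$, so
$$\frac{\mathbb E|UV|}{\|U\|\|V\|}=\frac{c\beta^2+o(1-c)}{\beta\|T+c\|}.$$
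At $c=1$ this ratio equals $\beta/\sqrt{4-3\beta^2}$. Its logarithmic derivative from the left is $1-\frac{2-\beta^2}{4-3\beta^2}>0$. Hence $\lambda<\beta/\sqrt{4-3\beta^2}$, which means $\beta>\rho(\lambda)$. The same conclusion is trivial if $\beta=1$. By the closure property, a finite infimum in (5) is attained, so $R(\lambda)>\rho(\lambda)$.

**Part 2.** For small $y>0$, let $c=\frac{1-y^2}{1+y^2}$. Let $T$ take the values $1,c,-c$ with probabilities $1-y$, $\frac y{1+y^2}$, $\frac{y^3}{1+y^2}$. Then $T$ is calibrated and $\beta(T)\le2y^{3/2}$. By Part 1, it suffices to prove
$$\liminf_{y\to0}\,y^{-3/2}\operatorname{stab}(T)\ge1.$$

Consider unit $U,V\in\mathcal L(T)$ with $\mathbb E|UV|\le y^{3/2}$, along a sequence $y\to0$. We pass to subsequences freely. On the three atoms, $U$ equals $u_1$, $u_++sg$ and $u_-+sg$, where $s\ge0$. Since its conditional mean is affine in $T$,
$$u_+=(1-y^2)u_1+y^2u_-.$$
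Write $V$ in the same way with $v_1$, $v_\pm$ and $s'g'$, where $g,g'$ are jointly Gaussian.

The norm constraint gives $u_-=O(y^{-3/2})$, so $u_+=u_1+o(1)$. It follows that $(u_1,y^{3/2}u_-,y^{1/2}s)$ converges to a unit vector $\mu$. Likewise $(v_1,y^{3/2}v_-,y^{1/2}s')$ converges to a unit vector $\nu$. Lemma 1, applied on each atom, gives
$$|u_1v_1|=O(y^{3/2}),\quad(|u_+|+s)(|v_+|+s')=O(y^{1/2}),\quad(|u_-|+s)(|v_-|+s')=O(y^{-3/2}). \tag{7}$$
These bounds force $\mu_i\nu_j=0$ unless $\{i,j\}=\{1,2\}$. After exchanging $U,V$ and changing signs, we may assume $\mu=(1,0,0)$ and $\nu=(0,1,0)$.

Now $u_+\to1$, $v_1=O(y^{3/2})$, $v_-\sim y^{-3/2}$ and $v_+\sim y^{1/2}$. By (7), the quantities $u_-$, $s$ and $y^{-1/2}s'$ are bounded. Call their limits $u$, $\sigma$ and $\sigma'$. The atoms $\pm c$ give
$$\liminf y^{-3/2}\,\mathbb E|UV|\ge\mathbb E|(1+\sigma g)(1+\sigma'g')|+\mathbb E|u+\sigma g|.$$
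Gaussian integration by parts yields
$$\big|\mathbb E[g|1+\sigma'g'|]\big|\le\sigma'\,\mathbb P(\sigma'|g'|<1)\le\sqrt{2/\pi}.$$
The first term is therefore at least $\mathbb E[(1+\sigma g)|1+\sigma'g'|]\ge1-\sigma\sqrt{2/\pi}$. The second is at least $\sigma\sqrt{2/\pi}$, so their sum is at least $1$.

**Part 3.** For $s>0$, the variable $T_s=\tanh(s^2+sg_0)$ is calibrated and has $0<\beta(T_s)<1$. As $s\to0$, the Gram–Schmidt basis of $\mathcal L(T_s)$ converges in $L^2$ to $(1,g_0,g_1,g_2)$. Lemma 1 gives $\liminf\operatorname{stab}(T_s)\ge\lambda_\star$. Thus $R(\lambda)<1$ for $\lambda<\lambda_\star$.

For the converse, let $t_\star$ attain the minimum defining $\lambda_\star$. The pair $t_\star\pm g_1$ shows that $\operatorname{stab}(0)\le\lambda_\star$.

Any other calibrated $T$ with $\beta(T)>0$ is nonconstant. Diagonalize $1-T^2=\mu_0U_0^2-\mu_1U_1^2$, where $\mu_0,\mu_1>0$ and $U_0,U_1$ form an orthonormal basis of $\operatorname{span}\{1,T\}$. For $\zeta\in\mathbb R$, set
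$$U=t_\star\sqrt{\mu_0}\,U_0,\qquad V_\zeta=\zeta\sqrt{\mu_1}\,U_1+\sqrt{1-T^2}\,g_1.$$
These are orthogonal. If $\operatorname{stab}(T)\ge\lambda_\star$, the pair $U\pm V_\zeta$ gives
$$\mathbb E|U^2-V_\zeta^2|\ge\lambda_\star(\|U\|^2+\|V_\zeta\|^2).$$
The inequality is strict for large $|\zeta|$, since the left side is at least $\|V_\zeta\|^2-\|U\|^2$.

Now average over an independent $\zeta\sim\mathsf N(0,1)$. Given $T$, the variable $V_\zeta$ is $\mathsf N(0,\mu_0U_0^2)$. Both sides therefore average to $\lambda_\star\mu_0(1+t_\star^2)$, a contradiction.

So $\operatorname{stab}(T)<\lambda_\star$ unless $T=0$. This proves $R(\lambda)=\infty$ for $\lambda>\lambda_\star$. With the closure property and Part 1, it also proves $R(\lambda)\to1$ as $\lambda\uparrow\lambda_\star$. ∎

### A.2 Proof of Proposition 2

Suppose that (a) and (b) both hold along a sequence of instances, of arbitrary dimensions, with $\epsilon\to0$. Rescale so that $\|x\|=1$, which multiplies the errors by at most $4$. We construct a variable $T$ that contradicts (5).

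**The limiting variable.** The matrix $X-ww^T$ has at most one negative eigenvalue, and that eigenvalue tends to zero. Let $W$ be the positive part of this matrix, and put $\sigma=\sqrt{a^TWa}$. By (b) and isotropy,
$$\|W\|_F\to0,\qquad\hat{\mathbb E}|\sigma^2-(Z^2-G^2)|\to0. \tag{8}$$

Consider the measure on the unit circle that gives mass $(Z_i^2+G_i^2)/m$ to the direction of $(Z_i,G_i)$. Its total mass is bounded, so along a subsequence it converges weakly to a measure $\mathsf M$. By (8), $\hat{\mathbb E}(G^2-Z^2)_+\to0$. Hence $\mathsf M$ is supported on $\{(z,\gamma):|\gamma|\le|z|\}$.

Let $T$ have the law of $\gamma/z$ under the probability measure $z^2\,d\mathsf M$. For every continuous $H$ that satisfies $H(tz,t\gamma)=t^2H(z,\gamma)$ for all real $t$,
$$\hat{\mathbb E}H(Z,G)\to\mathbb EH(1,T). \tag{9}$$

**Calibration.** By (a) and (9), $\mathbb E[(\frac{T^2}{1+T^2})^jT(1-T)]=0$ for all $j\ge0$. The Weierstrass theorem gives (6), so $T$ is calibrated. Moreover,
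$$\beta(T)^2=\lim\hat{\mathbb E}(Z-G)^2=\lim\|x-w\|^2\in[r_0^2,r^2].$$

**Stability.** Fix $U=u_0+u_1T+\sqrt{1-T^2}(u_2g_1+u_3g_2)$, and similarly $V$. Draw independent $y_1,y_2\sim\mathsf N(0,W)$ and form
$$u=u_0x+u_1w+u_2y_1+u_3y_2,$$
and similarly $v$. By isotropy, (8) and (9),
$$\mathbb E\|u\|^2=\hat{\mathbb E}(u_0Z+u_1G)^2+(u_2^2+u_3^2)\,\hat{\mathbb E}\sigma^2\to\|U\|^2.$$
The variance of $\|u\|^2$ is $O(\|W\|_F^2+\|W\|_{\rm op})$, which tends to zero. Thus $\|u\|\to\|U\|$ in probability, and likewise $\|v\|\to\|V\|$.

Averaging Condition 1 over $y_1,y_2$ gives $\lambda\,\mathbb E\|u\|\|v\|\le\hat{\mathbb E}\Psi(Z,G,\sigma)$, where
$$\Psi(z,\gamma,\sigma)=\mathbb E\big|\big(u_0z+u_1\gamma+\sigma(u_2g_1+u_3g_2)\big)\big(v_0z+v_1\gamma+\sigma(v_2g_1+v_3g_2)\big)\big|.$$
Put $\bar\sigma=\sqrt{(Z^2-G^2)_+}$. By (8), $\hat{\mathbb E}(\sigma-\bar\sigma)^2\le\hat{\mathbb E}|\sigma^2-\bar\sigma^2|\to0$. Cauchy–Schwarz lets us replace $\sigma$ by $\bar\sigma$ at a cost of $o(1)$. Then (9) gives $\hat{\mathbb E}\Psi(Z,G,\sigma)\to\mathbb E|UV|$.

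Fatou's lemma now yields $\lambda\|U\|\|V\|\le\mathbb E|UV|$. Thus $\operatorname{stab}(T)\ge\lambda$ and $0<\beta(T)\le r<R(\lambda)$, which is impossible. ∎

### A.3 Proof of Theorem 2

Write $x=x_\star$ and $\rho=\rho(\lambda)$. Set $r_0=\min\{r,\rho/4\}$, and choose $\epsilon\le\lambda/2$ for which Proposition 2 holds. Enlarging $p$ if necessary, take $p=\epsilon/7$.

**The set $\mathcal K$.** By (3) and isotropy,
$$\big|\operatorname{tr}\widehat X-\|x\|^2\big|\le2p\big(\operatorname{tr}\widehat X+\|x\|^2\big).$$
Since $p\le1/6$, the rescaled signal has $\frac12\le\|x\|\le1$. A second use of (3) gives $F(xx^T)\le F(\widehat X)+3p$, so $xx^T\in\mathcal K$. A third gives
$$\hat{\mathbb E}|a^T(X-xx^T)a|\le3p+4p=\epsilon\quad\text{for all }X\in\mathcal K. \tag{10}$$

**Progress in one round.** Let $P_k$ be the projection onto $\mathcal V_k$, and suppose that $\|x-P_kx\|\ge r_0\|x\|$. Let $w$ be a net point within $\epsilon^2/8$ of $P_kx$. Since $x_0\in\mathcal V_k$, the pair $(x,w)$ meets the hypotheses of Proposition 2. We claim that
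$$\|P_{k+1}(x-w)\|\ge\epsilon^2/4. \tag{11}$$

Suppose first that $\|D\|_F>\epsilon$. Because $xx^T\in\mathcal K$, the optimality condition for projection gives
$$\epsilon^2\le\langle D,xx^T-ww^T\rangle=\langle D(x+w),x-w\rangle.$$
We have $\|D\|_{\rm op}\le1$ and $\|x+w\|\|x-w\|\le2$. Splitting $D$ into its large and small eigenvalues bounds the right side by $2\|P_{k+1}(x-w)\|+\epsilon^2/2$. This gives (11).

Suppose instead that $\|D\|_F\le\epsilon$. Then (10) shows that statement (b) holds, so (a) fails for some $j$. Replacing $|b|$ by $Z^2$ changes $z_j$ by $\frac1m\sum_{i\in\mathcal I^{\rm out}}c_ia_ia_i^Tw$ with $|c_i|\le1$, and this vector has norm at most $p$. Hence $|\langle z_j,x-w\rangle|\ge\epsilon-2p\ge\epsilon/2$. Since $\|z_j\|\le1$, we again obtain (11).

By (11), $\|P_{k+1}(x-P_kx)\|\ge\epsilon^2/8$. The squared distance from $x$ to the subspace therefore falls by at least $\epsilon^4/64$. After $K$ rounds we must have $\|x-P_Kx\|<r_0\|x\|$.

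**Conclusion.** Some returned point lies within $\rho\|x\|/4+\epsilon^2/8\le\frac38\rho\|x\|$ of $x$. Since $p\le\lambda/4$, Theorem 1 applies to it with $e_0\le3/4$. Let $y$ be its final iterate. By (3), stability and the choice of $\widehat x$,
$$\tfrac\lambda2\|x\|\operatorname{dist}(\widehat x,X_\star)\le f(\widehat x)-f(x)\le f(y)-f(x)\le3\|x\|\operatorname{dist}(y,X_\star).$$
This gives the stated accuracy.

Finally, $\|D\|_*\le2$, so each net point contributes at most $1+1/\epsilon+8/\epsilon^2$ vectors. Each net has at most $(24/\epsilon^2)^{\dim\mathcal V_k}$ points. By induction, all dimensions and net sizes are bounded in terms of $\epsilon$ alone. ∎

## B Proof of Theorem 3

Choose a calibrated $T$ with $0<\beta(T)<r$ and $\operatorname{stab}(T)>\lambda$. Since $\beta(T)<1$, the four generators of $\mathcal L(T)$ are linearly independent. Hence $\operatorname{stab}$ is continuous at $T$ under convergence in law.

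Replace $|T|$ by $(1-\delta)|T|+\delta\xi$, with $\xi$ independent and uniform on $[0,\frac12]$, and redraw the sign so as to preserve calibration. For small $\delta$, both strict inequalities persist. Now $C=|T|$ has a density and is bounded away from $1$. Fix $0<q\le\min\{p/2,1/4\}$ with $(1-q)\operatorname{stab}(T)>\lambda$.

**Part 1.** Condition on $v$. Inlying and outlying rows are both isotropic and sub-Gaussian, with a constant depending only on $T$.

For an inlier, consider the isometry $u\mapsto s\langle a,u\rangle$. It sends $x_\star$ to $1$. It sends $x_0$ to $sC$, which has the law of $T$. It sends vectors orthogonal to both to $\sqrt{1-C^2}$ times Gaussians that are independent of $sC$. Any two vectors involve at most two such Gaussians. For a general row and unit $u,u'$, we therefore have
$$\mathbb E|\langle a,u\rangle\langle a,u'\rangle|\ge(1-q)\operatorname{stab}(T).$$

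We use two known facts about i.i.d. rows with a fixed sub-Gaussian constant. For each $\delta>0$ there is $c_0$ such that, when $m\ge c_0n$, the following hold with probability $1-e^{-\Omega(m)}$:

- $\hat{\mathbb E}|\langle a,u\rangle\langle a,u'\rangle|\ge\mathbb E|\langle a,u\rangle\langle a,u'\rangle|-\delta$ for all unit $u,u'$ ([1, Appendix B.1], after [2]);
- $\|\hat{\mathbb E}\,aa^T-\mathbb E\,aa^T\|_{\rm op}\le\delta$ ([19]).

Apply the second fact also to $a_i1\{i\in\mathcal I^{\rm out}\}$, whose second moment is $qI$. Normalization changes the stability, outlier level and relative distance by factors $1+O(\delta)$. For small $\delta$, Conditions 1–3 follow. Hoeffding's inequality shows that at least half of the rows are inliers.

**Part 2.** Under $\mathbb Q$ the rows have a density. For any $n+1$ rows and any choice of signs, the system $\langle a_i,x\rangle=\pm1$ is therefore almost surely inconsistent.

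**Part 3.** Condition on $(C_i)_{i\le m}$, whose law is the same under $\mathbb P$ and $\mathbb Q$. Let $H_j$ be the orthonormal Hermite polynomials, and set $\kappa_{ij}=\mathbb E_{\mathbb P}[H_j(\langle h_i,v\rangle)\mid C_i]$. Then $\kappa_{i1}=\kappa_{i2}=0$. Since $Y$ is bounded, Cramér's inequality $|H_j(y)|\le1.09\,e^{y^2/4}$ gives $|\kappa_{ij}|\le B$, with $B$ depending only on $T$.

Given $v$, the degree-$j$ Hermite moments of $h_i$ form the tensor $\kappa_{ij}v^{\otimes j}$. Hence the squared $\mathbb P$-means of all orthonormal Hermite polynomials in $(h_i)_{i\le m}$ of degrees $1$ to $D$ sum to
$$\Sigma=\sum_{k=1}^D\mathbb E\langle v,v'\rangle^k\cdot[z^k]\prod_{i=1}^m\Big(1+\sum_{j\ge3}\kappa_{ij}^2z^j\Big).$$
Here $v'$ is an independent copy of $v$, and $[z^k]$ extracts a coefficient.

With $d=n-1$, we have $0\le\mathbb E\langle v,v'\rangle^k\le(k/d)^{k/2}$. For $0<z\le\frac12$, the coefficient is at most $z^{-k}\exp(2mB^2z^3)$. Take $z=L\sqrt{k/d}$. The $k$th term is then at most $(e/L)^k$, provided that
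$$4L^2D\le d\qquad\text{and}\qquad2B^2L^3m\sqrt D\le d^{3/2}.$$
Since $m\ge n$ and $m^2D=o(n^3)$, we can let $L\to\infty$. Thus $\Sigma=o(1)$, uniformly in $(C_i)$.

By Cauchy–Schwarz, the two conditional means of $\psi$ differ by at most $\sqrt{\Sigma\operatorname{Var}_{\mathbb Q}(\psi\mid(C_i))}$. Averaging over $(C_i)$ completes the proof. ∎

## C Technical results: proof of Lemma 1

We first reduce the lemma to the following inequality, for all real $\alpha,\gamma,d$:
$$\mathbb E|\alpha-\gamma g^2+dg|\ge\lambda_\star\sqrt{(\alpha+\gamma)^2+\tfrac\pi2d^2}. \tag{12}$$

**Reduction.** The lemma is trivial if $U,V$ are proportional. Otherwise their span contains a standard Gaussian $g$. Complete it to an orthonormal basis $(X,g)$ with $\mathbb EX\ge0$. Then $X$ is independent of $g$ and has the law of $\cos\vartheta+g'\sin\vartheta$ for some $\vartheta\in[0,\pi/2]$.

With $c=\cot\vartheta$, the derivative of $\mathbb E|X|$ in $\vartheta$ is $\sin\vartheta\,[2c\phi(c)-\mathbb P(|g|\le c)]\le0$. Hence $\mathbb E|X|\ge\sqrt{2/\pi}$.

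Write $UV=\alpha X^2-\gamma g^2+dXg$. Direct expansion gives $(\alpha+\gamma)^2+d^2=\|U\|^2\|V\|^2$. Applying (12) conditionally on $X$, followed by Jensen's inequality, gives
$$\mathbb E|UV|\ge\lambda_\star\sqrt{(\alpha+\gamma)^2+\tfrac\pi2d^2(\mathbb E|X|)^2}\ge\lambda_\star\|U\|\|V\|.$$

**A family of test functions.** To prove (12), we may assume by homogeneity, symmetry and continuity that $\alpha+\gamma=1$ and $d\ge0$. Define
$$M(t)=\mathbb E[(1+g^2)1\{|g|\le t\}]=4\Phi(t)-2-2t\phi(t).$$
For $l\le h$ with $M(l)+M(h)=2$, let $s(g)$ equal $1$ on $|g|<l$, $\operatorname{sign}(g)$ on $l\le|g|\le h$, and $-1$ on $|g|>h$. Then $\mathbb E[s(g)(1+g^2)]=0$, so
$$\mathbb E|\alpha-\gamma g^2+dg|\ge\xi+d\eta,$$
where $\xi=\mathbb P(|g|<l)-\mathbb P(|g|>h)$ and $\eta=2\phi(l)-2\phi(h)$.

Let $t_\star=1.1228\ldots$ solve $M(t_\star)=1$. At $l=h=t_\star$, the bound reads $\mathbb E|t^2-g^2|\ge(1+t^2)\xi$ for all $t$, with equality at $t=t_\star$. So at this point $\xi=\lambda_\star=4\Phi(t_\star)-3<0.4772$.

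Parametrize by $z=1-M(l)\in[0,1)$. Put $\theta=\arctan h-\arctan l$, $\chi=\arctan h+\arctan l$ and $\omega(t)=2\phi(t)(1+t^2)^2$. Differentiation in $z$ gives
$$\xi'=-\sin\chi\sin\theta,\qquad\eta'=\sin\chi\cos\theta,\qquad\theta'=\frac1{\omega(l)}+\frac1{\omega(h)}.$$
The angle $\theta$ increases from $0$ to $\pi/2$, so we can choose $z$ with $\tan\theta=d$. With this choice, $\xi+d\eta$ has derivative $\eta$ with respect to $d$. It therefore suffices to show that
$$\eta\ge\tau(d):=\frac{\frac\pi2\lambda_\star d}{\sqrt{1+\frac\pi2d^2}}.$$
The function $\tau$ is increasing and satisfies $\tau(d)\le\min\{0.6,\ 0.75\sin\theta\}$.

**Three ranges.** The following values, rounded to three decimals, locate $h$ in terms of $l$.

| $t$ | 0.4 | 0.62 | 1.65 | 1.7 | 1.9 | 2 |
|---|---|---|---|---|---|---|
| $M(t)$ | 0.327 | 0.521 | 1.465 | 1.502 | 1.636 | 1.693 |

- If $l\ge0.62$, then $h\le1.7$. Thus $80^\circ\le\chi\le108^\circ$ and $\sin\chi>0.95$. Since $\omega$ increases on $[0,\sqrt3]$, we have $\omega(l)\ge\omega(0.62)>1.26$ and $\omega(h)\ge\omega(t_\star)>2.16$. Therefore $\eta'\ge0.75(\sin\theta)'$ throughout this range, and $\eta\ge0.75\sin\theta$.
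- If $0.4\le l\le0.62$, then $1.65\le h\le2$ and $d=\frac{h-l}{1+hl}\le\frac89$. Hence $\eta\ge2\phi(0.62)-2\phi(1.65)>0.45>\tau(8/9)$.
- If $l\le0.4$, then $h\ge1.9$, and $\eta\ge2\phi(0.4)-2\phi(1.9)>0.6$.

This proves (12). ∎
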